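\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nin}{\mathcal{N}}

\begin{document}
\title{A Short Proof of Equilibrium Unit Based Affine Localizability on Layerable Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine formation maneuver of multi-agent systems requires that the leaders determine the followers. Zhu, Zhou and Huang proved this affine localizability for layerable directed graphs in which the leaders affinely span the space and have no in-neighbors, and each follower forms an equilibrium unit with its in-neighbors. This note derives their theorem from the definitions in two steps. First, each follower row of the Laplacian is a minimal affine dependence, so none of its entries on the unit vanishes. Second, a non-zero kernel vector of the follower block would force a directed cycle. No rank computation, layer construction or spanning assumption is used. A short stability proof for their sampled controller is also given, for integrators of order $n$ with polynomial leader trajectories of degree below $n$. Under a local gain condition implied by theirs, the tracking error decays exponentially as long as the framework is unchanged.
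\end{abstract}

\section{Introduction}

Affine formation maneuver lets a few leaders translate, rotate, scale and shear a whole multi-agent system (MAS). It rests on affine localizability of the nominal framework, whose verification has two parts:
\begin{enumerate}
\item Find non-zero edge weights that keep each follower in equilibrium.
\item Show that the equilibrium equations determine the followers from the leaders.
\end{enumerate}

Graph conditions for affine formations were obtained in \cite{lin}. Affine localizability was introduced in \cite{zhao} and treated for directed graphs with generic configurations in \cite{xu}. Zhu, Zhou and Huang \cite{zzh} replaced genericity by a local geometric condition, the equilibrium unit, on a layerable graph. Their main theorem \cite[Theorem 1]{zzh} is the subject of this note, and theirs is the only earlier proof of it known to us. That proof finds the weights from the rank and kernel of a displacement matrix. It shows that their sum is non-zero through orthogonal complements and the rank of an augmented matrix. It then sorts the nodes into layers by longest paths and permutes the Laplacian into triangular form. Uniqueness within the affine image is drawn separately from a spanning assumption on the leaders.

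The ingredients of the shorter proof are classical. An equilibrium unit is a circuit, that is, a minimal affinely dependent set, and the dependence of a circuit has full support \cite[Lecture 6]{ziegler}. The affine dependence of a new vertex and its parents is used in \cite{li} to grow undirected frameworks in general position. Localization by barycentric equations appears in \cite{khan}, and with signed coefficients and sequential clusters in \cite{diao}. Acyclic structure is exploited for bearing formations in \cite{trinh,sun}. No novelty is claimed for these ideas.

This note makes three contributions. 1) The main theorem of \cite{zzh} is proved directly, without its spanning assumption. The sum of a follower's weights is treated as one more coefficient of an affine dependence, so a single observation replaces both rank arguments. 2) The construction, addition and removal theorems \cite[Theorems 2--4]{zzh} follow as one corollary. 3) For the integrator agents and polynomial leader trajectories of \cite[Theorem 5]{zzh}, the three-part Lyapunov analysis is replaced by one estimate for a single follower. This gives exponential decay between reconfigurations, and hence convergence if there are finitely many. With infinitely many, convergence can fail (Remark 3).

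\section{From Equilibrium Unit to Affine Dependence}

Let $\mathcal{G}$ be a directed graph on a finite set $\mathcal{V}=\mathcal{V}_l\cup\mathcal{V}_f$ of leaders and followers, and let $\Nin_i$ be the set of in-neighbors of node $i$. As in \cite[Appendix C]{zzh}, leaders have no in-neighbors. Node $i$ has a nominal position $\chi_i\in\R^d$, and $(\mathcal{G},\chi)$ is the nominal framework.

A weight set consists of reals $w_{ij}$ that are non-zero exactly when $j\in\Nin_i$. Its Laplacian $\Omega$ has entries
\[
\Omega_{ii}=\sum_{j\in\Nin_i}w_{ij},\qquad \Omega_{ij}=-w_{ij}\quad(j\ne i).
\]
The follower rows of $\Omega$ are split as $[\,\Omega_{fl}\ \ \Omega_{ff}\,]$.

\subsection{Localizability and Equilibrium Units}

\noindent\textbf{Definition 1.} \textit{(Equilibrium weights and affine image)} \cite{lin,zhao} A weight set is in equilibrium if, at every node $i$,
\begin{equation}\label{eq}
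\sum_{j\in\Nin_i}w_{ij}(\chi_i-\chi_j)=0.
\end{equation}
The affine image $\mathcal{A}(\chi)$ consists of the configurations $p$ with $p_i=A\chi_i+b$ for all $i$, where $A\in\R^{d\times d}$ and $b\in\R^d$.

\smallskip
\noindent\textbf{Definition 2.} \textit{(Affine localizability)} \cite{zhao,zzh} The framework $(\mathcal{G},\chi)$ is affinely localizable if
\begin{enumerate}
\item the leader part $p_l$ of each $p\in\mathcal{A}(\chi)$ determines its follower part $p_f$, and
\item there are equilibrium weights with $\Omega_{ff}$ invertible.
\end{enumerate}

An \emph{affine dependence} of points $r_j$ is a family of reals $c_j$, not all zero, with $\sum_jc_j=0$ and $\sum_jc_jr_j=0$. Points that admit none are affinely independent.

\smallskip
\noindent\textbf{Definition 3.} \textit{(Equilibrium unit)} \cite{zzh} Points $r_0,\ldots,r_M\in\R^d$, $2\le M\le d+1$, form an equilibrium unit if
\begin{itemize}
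\item[(U1)] deleting any one of them leaves affinely independent points, and
\item[(U2)] the vectors $r_0-r_1,\ldots,r_0-r_M$ are linearly dependent.
\end{itemize}

The nodes of a layerable graph \cite{zzh} are divided into layers so that every edge leads to a later layer. Such a graph has no directed cycle, and this is the only property of it needed here.

\smallskip
\noindent\textbf{Definition 4.} \textit{(Unit framework)} The framework $(\mathcal{G},\chi)$ is a unit framework if $\mathcal{G}$ has no directed cycle, the leaders have no in-neighbors, and for each follower $i$ the point $r_0=\chi_i$ and the points $\chi_j$, $j\in\Nin_i$, form an equilibrium unit.

\subsection{Affine Localizability of Unit Frameworks}

Every framework that satisfies the hypotheses of \cite[Theorem 1]{zzh} is a unit framework. The following statement therefore contains that theorem.

\smallskip
\noindent\textbf{Theorem 1.} \textit{(Localizability of unit frameworks)} Every unit framework has equilibrium weights. For every choice of them, $\Omega_{ff}$ is invertible and
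\begin{equation}\label{loc}
p_f=-(\Omega_{ff}^{-1}\Omega_{fl}\otimes I_d)\,p_l\quad\text{for all }p\in\mathcal{A}(\chi).
\end{equation}
In particular, the framework is affinely localizable.

\noindent\textit{Proof.} See Appendix A.

\smallskip
\textit{Remark 1.} The proof saves work in three places.
\begin{enumerate}
\item The claims $w_{ij}\ne0$ and $\sum_jw_{ij}\ne0$ become the same claim. They come from deleting, in (U1), an in-neighbor and the follower itself, respectively.
\item Acyclicity is used directly, so no layers are built and no matrix is reordered.
\item The first condition of Definition 2 is deduced from the second. The leaders thus need not span $\R^d$; if they do not, the whole configuration lies in their affine hull.
\end{enumerate}

\section{Reconfiguration of the Nominal Framework}

Two operations on frameworks are introduced in \cite{zzh}.

\textit{Flow-in action.} A new follower receives edges from existing nodes with which it forms an equilibrium unit, and chooses non-zero weights satisfying \eqref{eq}. The equilibrium unit construction (EUC) repeats this action, starting from $d+1$ affinely independent leaders.

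\textit{Flow-out action.} To remove agent $v_0$, take a path $v_0\to\cdots\to v_r$, $r\ge0$, to an end node, meaning a node without out-neighbors. For each $s<r$, agent $v_{s+1}$ takes over the former role of $v_s$, including its nominal position, edges and weights. The vacated last role is discarded.

\smallskip
\noindent\textbf{Corollary 1.} \textit{(Localizability under reconfiguration)} EUC produces a unit framework. Any finite sequence of flow-in and flow-out actions takes a unit framework to a unit framework, and so preserves affine localizability.

\noindent\textit{Proof.} See Appendix B.

\section{Stability of the Localized Control Law}

This section treats the controller of \cite[Section IV]{zzh}. It is not needed for Theorem 1.

\subsection{Closed Loop and Gain Conditions}

The agents are integrators of order $n$. Their $d$ spatial coordinates evolve independently, so we write the equations for one coordinate:
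\[
\dot x_i=Cx_i+Du_i,\qquad x_i\in\R^n.
\]
Here $C$ is the upper shift matrix and $D$ is the last standard basis vector. The target of agent $i$ is $p_i^*(t)=A(t)\chi_i+b(t)$. Its tracking error $e_i$ is $x_i$ minus the vector formed by the target and its first $n-1$ derivatives, and $e_f$ stacks the followers' errors.

\smallskip
\noindent\textbf{Assumption 1.} The leaders move along their targets, which are polynomials in $t$ of degree below $n$. The sampling instants $0=\Delta_0<\Delta_1<\cdots$ tend to infinity, and $\Delta_{m+1}-\Delta_m\le T^*$.

\smallskip
Fix $\xi>0$, put $F=C+\frac{\xi}{2}I_n$, and let $P\succ0$ solve
\begin{equation}\label{ric}
F\T P+PF=PDD\T P.
\end{equation}
This is the parametric Riccati equation of \cite{zdl} used in \cite{zzh}. Its solution is the inverse of $\int_0^\infty e^{-Ft}DD\T e^{-F\T t}dt$. With gains $\beta>0$ and $q_i\in\R$, follower $i$ applies
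\begin{equation}\label{law}
u_i(t)=-\beta q_iD\T Pe^{C(t-\Delta_m)}s_i(\Delta_m)
\end{equation}
on $[\Delta_m,\Delta_{m+1})$, where $s_i=\sum_{j}w_{ij}(x_i-x_j)$. On this interval, the control and the errors refer to the framework present at $\Delta_m$. An \emph{epoch} is an interval $[t_0,t_1)$, $t_1\le\infty$, made up of sampling intervals that share the same framework, weights and gains.

Set $\rho=D\T PD$ and $\kappa_i=\beta q_i\Omega_{ii}$. The only gain condition we need is
\begin{equation}\label{local}
2\kappa_i\ge1+2\rho T^*\kappa_i^2\qquad(i\in\mathcal{V}_f).
\end{equation}

For comparison, put $H=\operatorname{diag}(q_i)\,\Omega_{ff}$, $\lambda=\lambda_{\max}(H)$ and $\bar\rho=\lambda_{\max}(PDD\T P)/\lambda_{\min}(P)$. The hypotheses of \cite[Theorem 5]{zzh} include $H+H\T\succ0$ and, for some $l_1,l_2>0$,
\begin{gather}
\bar\rho\beta^2\max\{l_1\lambda^2,l_2\}\le\bar\Gamma,\label{g1}\\
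\beta\lambda_{\min}(H+H\T)\ge1+1/l_1+\lambda^2/l_2.\label{g2}
\end{gather}
The constant $\bar\Gamma$, written in closed form in \cite{zzh}, is
\[
\bar\Gamma=\frac1{T^*}\int_\varepsilon^{1/\varepsilon}\frac{d\phi}{\phi^2+(2+\mu)\phi+1},\quad 0<\varepsilon<1,\ \mu>0.
\]

\noindent\textbf{Lemma 1.} \textit{(From global to local gains)} For a unit framework with equilibrium weights, $H+H\T\succ0$, \eqref{g1} and \eqref{g2} imply \eqref{local}.

\noindent\textit{Proof.} See Appendix C.

\subsection{Exponential Decay on an Epoch}

Write $|x|_P=(x\T Px)^{1/2}$, and use the same symbol for the induced matrix norm. For $t\ge0$,
\begin{equation}\label{basic}
|D|_P=\sqrt\rho,\ \ |D\T Px|\le\sqrt\rho\,|x|_P,\ \ |e^{Ft}|_P\le e^{\rho t/2}.
\end{equation}
The second relation is the Cauchy--Schwarz inequality. The third holds because \eqref{ric} gives $\frac{d}{dt}|x|_P^2=(D\T Px)^2\le\rho|x|_P^2$ along $\dot x=Fx$. Bounds of this kind are standard for \eqref{ric} \cite{zld}. Define
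\[
B(\tau)=\int_0^\tau e^{F(\tau-s)}DD\T Pe^{Fs}\,ds.
\]
The next lemma is proved by bounding the sampling error in $L^2$, a familiar device in sampled-data control \cite{mirkin}.

\smallskip
\noindent\textbf{Lemma 2.} \textit{(Single follower estimate)} If $2\kappa\ge1+2\rho T^*\kappa^2$, then $|e^{F\tau}-\kappa B(\tau)|_P\le1$ for $0\le\tau\le T^*$.

\noindent\textit{Proof.} See Appendix D.

\smallskip
\noindent\textbf{Theorem 2.} \textit{(Exponential tracking)} Let Assumption 1 hold and let the followers use \eqref{law}. Suppose that on an epoch $[t_0,t_1)$ the framework is a unit framework with equilibrium weights and \eqref{local} holds. Then for every $\alpha\in(0,\xi)$,
\begin{equation}\label{decay}
\|e_f(t)\|^2\le Ke^{-\alpha(t-t_0)}\|e_f(t_0)\|^2,\quad t\in[t_0,t_1),
\end{equation}
where $K$ is independent of $t_0$, $t_1$, the initial state and the sampling instants. If these hypotheses hold on every epoch and there are finitely many epochs, then $e_f\to0$ exponentially.

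\noindent\textit{Proof.} By \eqref{loc}, the followers' targets are fixed linear combinations of the leaders' targets. They are thus polynomials of degree below $n$, and all targets together satisfy the equilibrium equations. Hence $\dot e_i=Ce_i+Du_i$ and $s_i=\sum_{j\in\mathcal{V}_f}\Omega_{ij}e_j$.

Put $z_i(t)=e^{\xi(t-t_0)/2}e_i(t)$. Within a sampling interval, variation of constants gives
\begin{align*}
z_i(\Delta_m+\tau)={}&\bigl(e^{F\tau}-\kappa_iB(\tau)\bigr)z_i(\Delta_m)\\
&+\beta q_iB(\tau)\sum_{j\in\mathcal{V}_f}w_{ij}z_j(\Delta_m).
\end{align*}
By \eqref{basic}, $|B(\tau)|_P\le\tau\rho e^{\rho T^*/2}$. For followers $i,j$, let $E_i=|z_i|_P$ and $L_{ij}=\beta\rho e^{\rho T^*/2}|q_iw_{ij}|$. Lemma 2 then yields, entry by entry,
\[
E(\Delta_m+\tau)\le(I+\tau L)E(\Delta_m)\le e^{\tau L}E(\Delta_m).
\]
All these matrices are entrywise non-negative, so iteration gives $E(t)\le e^{(t-t_0)L}E(t_0)$. Since $\mathcal{G}$ has no directed cycle, $L$ is nilpotent and $e^{(t-t_0)L}$ is a polynomial in $t-t_0$. As $|e_i(t)|_P=e^{-\xi(t-t_0)/2}E_i(t)$, this proves \eqref{decay}. The last claim is \eqref{decay} on the final epoch. $\blacksquare$

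\smallskip
\textit{Remark 2.} Multiplying \eqref{ric} by $P^{-1}$ and taking traces gives the known identity $\rho=n\xi$ \cite{zld}. With the local choice $q_i=1/(\beta\Omega_{ii})$, condition \eqref{local} becomes $2n\xi T^*\le1$. This does not involve the graph, and it can be met for every $T^*$.

\smallskip
\textit{Remark 3.} By Corollary 1 and Lemma 1, Theorem 2 applies to every epoch under the hypotheses of \cite[Theorem 5]{zzh}. That statement does not limit the number of reconfigurations, but convergence of $e_f$ needs some restriction. Indeed, let an end follower leave infinitely often, and let it return each time to the same role, at a sampling instant, with an error of norm one. Only two frameworks occur, so the gain conditions can be met by taking $\beta$ large and then $T^*$ small. Yet $e_f\not\to0$.

The quantity estimated across reconfigurations in \cite{zzh} is
\[
V=\sum_{i\in\mathcal{V}_f}\Bigl(\theta_i\bigl(|s_i|_P^2+\phi|\delta_i|_P^2\bigr)+g_i\Bigr).
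\]
Here $\delta_i(t)=s_i(t)-e^{C(t-\Delta_m)}s_i(\Delta_m)$, and $\phi$ is positive and bounded. The positive auxiliary functions obey $\dot\theta_i=(\xi-\eta)\theta_i$ and $\dot g_i=-\sigma g_i$, with $0<\eta<\xi$ and $\sigma>0$, and are reset at reconfigurations. Decay of $V$ under suitable resets also follows from Theorem 2. Taking $\alpha=\xi-\eta/2$ gives
\[
\sum_i\bigl(|s_i|_P^2+\phi|\delta_i|_P^2\bigr)\le K_0e^{-\alpha(t-t_0)}
\]
on each epoch, with $K_0>0$ depending on the epoch's data and initial state. The resets $\theta_i(t_0)=e^{-\eta t_0/2}/K_0$ and $g_i(t_0)=e^{-\sigma t_0}/|\mathcal{V}_f|$ then give $V(t)\le e^{-\eta t/2}+e^{-\sigma t}$ for any number of epochs. This is consistent with the example, because the $\theta_i$ may tend to zero.

\section{Conclusion}

The localizability theorem of \cite{zzh} follows from two facts: a minimal affine dependence has no zero coefficient, and a backward walk in a finite acyclic graph must stop. The hypotheses survive flow-in and flow-out actions. Acyclicity also reduces the stability of the sampled controller, on each epoch, to one scalar inequality per follower.

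\appendices

\section{Proof of Theorem 1}

\textit{Step 1 (weights).} Fix a follower $i$. By (U2), equation \eqref{eq} has a solution $(w_{ij})_{j\in\Nin_i}$ that is not identically zero. Take any such solution. The corresponding row of $\Omega$ satisfies
\begin{equation}\label{dep}
\sum_j\Omega_{ij}=0,\qquad\sum_j\Omega_{ij}\chi_j=0,
\end{equation}
so its entries indexed by $\Nin_i\cup\{i\}$ are an affine dependence of the unit. If one of them were zero, the others would be an affine dependence of the remaining points, contrary to (U1). Thus $w_{ij}\ne0$ for all $j\in\Nin_i$, and $\Omega_{ii}\ne0$. Equilibrium weights therefore exist, and every choice of them has $\Omega_{ii}\neq0$ at each follower.

\textit{Step 2 (uniqueness).} Suppose $\Omega_{ff}y=0$, that is,
\[
\Omega_{ii}y_i=\sum_{j\in\Nin_i\cap\mathcal{V}_f}w_{ij}y_j\qquad(i\in\mathcal{V}_f).
\]
Each follower with $y_i\ne0$ then has a follower in-neighbor with $y_j\ne0$. If $y\neq0$, repeating this backward step eventually revisits a node and produces a directed cycle. Hence $y=0$, and $\Omega_{ff}$ is invertible.

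Finally, if $p_j=A\chi_j+b$ for all $j$, then \eqref{dep} gives $\sum_j\Omega_{ij}p_j=0$ at every follower. Solving for $p_f$ gives \eqref{loc}. $\blacksquare$

\section{Proof of Corollary 1}

The leaders alone form a unit framework. A follower that flows in has only incoming edges, so it lies on no cycle and changes no other in-neighbor set. It forms a unit by construction. This settles flow-in and EUC.

For flow-out, acyclicity ensures that following out-neighbors from $v_0$ reaches an end node $v_r$. Up to renaming the agents, the result is the old framework with $v_r$ deleted. An end node lies in no in-neighbor set, so the remaining units and their equations \eqref{eq} are unchanged, and no cycle appears. Theorem 1 applies in each case. $\blacksquare$

\section{Proof of Lemma 1}

We have $\bar\Gamma T^*\le\int_0^\infty(1+\phi)^{-2}d\phi=1$. Also $\bar\rho\ge\rho$, because
\[
\lambda_{\max}(PDD\T P)=D\T P^2D\ge\lambda_{\min}(P)\rho.
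\]
Since $\mathcal{G}$ has no directed cycle, only the identity permutation contributes to the characteristic determinant of $H$. The $H_{ii}$ are therefore its eigenvalues, and
\[
0<\tfrac12\lambda_{\min}(H+H\T)\le H_{ii}\le\lambda.
\]
(This remains true if $\lambda$ is read as the largest singular value.) As $\kappa_i=\beta H_{ii}$, condition \eqref{g1} shows that both $1/l_1$ and $\lambda^2/l_2$ are at least $\bar\rho\beta^2\lambda^2/\bar\Gamma\ge\rho T^*\kappa_i^2$. The left side of \eqref{g2} is at most $2\kappa_i$, so \eqref{local} follows. $\blacksquare$

\section{Proof of Lemma 2}

Fix $x\in\R^n$ and put
\[
z(t)=\bigl(e^{Ft}-\kappa B(t)\bigr)x,\quad y=D\T Pz,\quad v=D\T Pe^{Ft}x.
\]
Then $\dot z=Fz-\kappa Dv$, and \eqref{ric} gives $\frac{d}{dt}|z|_P^2=y^2-2\kappa yv$. With $\|\cdot\|_2$ the norm of $L^2[0,\tau]$,
\[
|z(\tau)|_P^2-|x|_P^2=\|y-\kappa v\|_2^2-\kappa^2\|v\|_2^2.
\]
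It remains to show that $\|y-\kappa v\|_2\le\kappa\|v\|_2$.

By the definition of $B$,
\[
y-\kappa v=(1-\kappa)v-\kappa\,(k*v),\qquad k(t)=D\T Pe^{Ft}D,
\]
where $(k*v)(t)=\int_0^tk(t-s)v(s)\,ds$. The hypothesis forces $\kappa>1/2$. With $\nu=\min\{\frac1{2\kappa},1-\frac1{2\kappa}\}>0$, it reads $\rho T^*/2\le\nu(1-\nu)$. Since $\nu(1-\nu)\le\ln(1+\nu)$, the bounds \eqref{basic} give
\[
\int_0^\tau|k|\,dt\le\int_0^{T^*}\rho e^{\rho t/2}dt=2\bigl(e^{\rho T^*/2}-1\bigr)\le2\nu.
\]
Young's inequality $\|k*v\|_2\le\|k\|_1\|v\|_2$ now yields
\[
\|y-\kappa v\|_2\le\bigl(|1-\kappa|+2\kappa\nu\bigr)\|v\|_2=\kappa\|v\|_2,
\]
because $2\kappa\nu=\min\{1,2\kappa-1\}=\kappa-|1-\kappa|$. $\blacksquare$

\end{document}
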